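# The Correction Radius of Subspace Fitting for Joint Sparse Recovery at Finite SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple measurement vector (MMV) problem, $r$ snapshots share a support of size $k$. Compressive MUSIC with optimized partial support starts from a $k$-index estimate of this support and extracts $k-r$ correct indices by a subspace fitting criterion. Without noise this works for every estimate with at most $r-1$ errors, so the criterion acts as a decoder of radius $r-1$. This paper asks what the radius is at a finite SNR, when the estimate may depend on the data in any way. For Gaussian sources with $r/k\to\alpha$, we show that weak noise costs only a bounded number of indices, and that in general no finite SNR removes this cost. For oversampled sensing matrices with conditioning $\kappa$ and every sufficiently large finite SNR, the worst-case radius is $r-2h(\alpha)\kappa/\alpha$, up to an additive constant depending only on $\alpha$. Here $h$ is the binary entropy. Furthermore, we find the limiting fraction of correctable errors at every SNR, prove perfect recovery at finite SNR under any bounded restricted condition number, and derive the sharp number of measurements for Gaussian sensing matrices.

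## I. Introduction

The MMV problem is to recover several sparse vectors with a common support from measurements taken with one sensing matrix. Methods that use the rank of the data improve as the number of snapshots grows [4]. In particular, compressive MUSIC [2] and subspace-augmented MUSIC [3] need only $k-r$ support indices from a compressive sensing step, and obtain the others from a subspace test.

Kim, Lee and Ye [1] weakened this requirement. For noiseless data, their subspace fitting criterion picks $k-r$ correct indices out of any $k$-index estimate that contains $k-r+1$ correct ones. They proposed combining it with partial support recovery to reach perfect recovery at finite SNR, and left the noise analysis of the criterion open. The word "any" matters here, because the estimate is computed from the same data as the criterion. We therefore ask how many errors the criterion corrects at finite SNR, simultaneously for all estimates.

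The closest earlier result is [5, Theorem 6], a sufficient condition for a given estimate and a Gaussian sensing matrix. It requires the signal subspace error to be smaller than the least singular value of a basis augmented by $k-r$ columns. We will see that this singular value tends to zero when $r$ is proportional to $k$, so the condition does not cover a fixed SNR. Uniform perturbation bounds face a further obstacle, since the worst square submatrix of a Gaussian source matrix is exponentially ill conditioned [7]. The noisy guarantees in [3], [6] concern forward selection and MUSIC steps rather than this criterion.

The main contribution of this paper is to determine the radius. The loss is governed by a count of exceptional indices, and this count stays bounded as $k\to\infty$. Hiding one correct index from the criterion costs about $\alpha k/(2\kappa)$ nats, whereas the choice of the missed indices supplies $kh(\alpha)$ nats. We prove that the quotient $2h(\alpha)\kappa/\alpha$ is the true loss, up to an additive constant. Consequently, the threshold $k-r+1$ survives noise for very well conditioned matrices, and can fail at every finite SNR for poorly conditioned ones. A number of additional correct indices that does not grow with $k$ repairs it.

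## II. Problem Formulation and Mathematical Preliminaries

We write $\mathbf x^j$ for the $j$-th row of $X$ and $\mathbf a_j$ for the $j$-th column of $A$. The submatrices $X^J$ and $A_J$ collect the rows and columns indexed by $J$. The range is $R(\cdot)$, transposition is $*$, and logarithms are natural. The model is
$$Y=AX+N,\qquad A\in\mathbb R^{m\times n},\quad X\in\mathbb R^{n\times r},\quad k+r\le m<n .$$
The support $S$ of $X$ has size $k$. The entries of $X^S$ are i.i.d. $\mathcal N(0,1)$, those of $N$ are i.i.d. $\mathcal N(0,\sigma^2)$, and $A,X,N$ are independent. We normalize $\|A_S\|_F^2/k\to1$ and put
$${\sf SNR}=\frac{k}{m\sigma^2},\qquad \lambda=\frac1{\sf SNR}.$$
In the large system limit, $k\to\infty$, $r/k\to\alpha\in(0,1)$, and the SNR is fixed. "With high probability" (w.h.p.) refers to this limit. Hypotheses on a random $A$ need only hold w.h.p.

**Definition II.1 (Correction radius).** An *estimate* is a set $L\subset\{1,\dots,n\}$ with $|L|=k$. It has $|S\setminus L|$ *errors*. For $j\in L$, the subspace fitting statistic is
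$$\zeta(j)={\rm dist}^2\big(\mathbf a_j,\;R([Y\ \ A_{L\setminus\{j\}}])\big).$$
Subspace fitting *succeeds* on $L$ if at least $k-r$ indices of $L\cap S$ have a strictly smaller statistic than every index of $L\setminus S$. The *correction radius* $t^\star$ is the largest $t\le r-1$ such that it succeeds on every estimate with at most $t$ errors.

**Theorem II.1 ([1]).** If $N=0$, any $k+r$ columns of $A$ are independent, and the rows of $X^S$ are in general position, then $t^\star=r-1$.

We use Gaussian concentration for Lipschitz functions and the usual bounds on extreme singular values of Gaussian matrices [8]. We also need three further facts.

* **(F1)** [9, Proposition 10.4] If $G$ is a standard Gaussian $p\times(p+l)$ matrix with $l\ge4$, and $z\ge1$, then ${\sf P}\{\|G^\dagger\|\ge z\,e\sqrt{p+l}/(l+1)\}\le z^{-(l+1)}$.
* **(F2)** [10, Lemma 2.2] Let $\mathbf u$ be a unit vector and $E$ a subspace of dimension $l<p$ in $\mathbb R^p$, one fixed and the other uniformly distributed. Then ${\sf P}\{{\rm dist}^2(\mathbf u,E)\le z\}\le z^{(p-l)/2}e^{p\,h(l/p)/2}$.
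* **(F3)** [11] Let $J\subset S$ with $|J|/k\to\beta\in(0,\alpha]$, and let $z>0$. The mean of $s_J(z)={\rm tr}\,((X^J)^*X^J+kzI)^{-1}$ tends to the unique positive solution $s_\beta(z)$ of $z=\alpha/s-\beta/(1+s)$.

## III. Subspace Fitting under a Finite SNR

For $J\subset S$ and $j\in S\setminus J$, define
$$q_j(J)=\mathbf x^j\big((X^J)^*X^J+k\lambda I\big)^{-1}(\mathbf x^j)^* .$$
Completing squares gives
$$\frac1{1+q_j(J)}=\min_{\mathbf u}\big\{(1-\mathbf x^j\mathbf u)^2+\|X^J\mathbf u\|^2+k\lambda\|\mathbf u\|^2\big\},\tag{1}$$
$$q_j(J)=\min_{\mathbf c}\Big\{\|\mathbf c\|^2+\frac{\|\mathbf c^*X^J-\mathbf x^j\|^2}{k\lambda}\Big\}.\tag{2}$$

Let $J=S\setminus L$ and $j\in L\cap S$. Modulo $R(A_{L\setminus\{j\}})$, the vector $\mathbf a_j-Y\mathbf u$ equals $\mathbf a_j(1-\mathbf x^j\mathbf u)-A_JX^J\mathbf u-N\mathbf u$. Hence (1) yields
$$\zeta(j)\le\frac{\|[A_S\ \ \bar N]\|^2}{1+q_j(J)},\qquad \bar N=\frac N{\sqrt{k\lambda}},\tag{3}$$
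where $\bar N$ has $\mathcal N(0,1/m)$ entries. By (2), a correct index can thus look wrong only if its row is cheaply represented by the missed rows. The following theorem shows that few rows have this property, whichever rows are missed. Put
$$\Lambda_\beta(M)=\int_M^\infty\Big(\frac\alpha s-\frac\beta{1+s}-\lambda\Big)_+ds .$$

**Theorem III.1.** Let $t/k\to\beta\in(0,\alpha]$, and let $M>0$ satisfy $\Lambda_\beta(M)>0$. Then w.h.p., for every $J\subset S$ with $|J|\le t$, at most $2h(\beta)/\Lambda_\beta(M)$ indices $j\in S\setminus J$ satisfy $q_j(J)\le M$.

*Proof.* Let $d$ be the least integer with $d\Lambda_\beta(M)>2h(\beta)$. If $d$ indices are exceptional for $J$, they stay exceptional when other indices are added to $J$. So we may assume $|J|=t$.

For fixed $z$, the gradient of $s_J(z)$ with respect to $X^J$ has Frobenius norm $O(1/k)$. As in [12], any fixed deviation from the mean therefore has probability at most $2e^{-ck^2}$. By (F3), a union bound and monotonicity in $z$,
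$$\max_{|J|=t}|s_J(z)-s_\beta(z)|\to0\tag{4}$$
in probability, uniformly on compact subsets of $(0,\infty)$.

Let $z_1=\alpha/M-\beta/(1+M)$, which exceeds $\lambda$. The Chernoff bound with parameter $k(z_1-\lambda)/2$ gives
$${\sf P}\{q_j(J)\le M\mid X^J\}\le\exp\Big(-\frac k2\int_\lambda^{z_1}(s_J(z)-M)\,dz\Big).$$
When $X^J$ obeys (4), the integral is $\Lambda_\beta(M)+o(1)$, by integrating the inverse function of $s_\beta$. The rows outside $J$ are independent. The remaining failure probability is thus at most $\binom kt k^d\exp(-dk(\Lambda_\beta(M)-o(1))/2)\to0$. ∎

Note that $s_J(z)\le r/\sigma_{\min}^2(X^J)$ for $|J|=r$, while $s_\alpha(z)\to\infty$ as $z\to0$. So (4) gives $\sigma_{\min}(X^J)=o(\sqrt k)$ for all such $J$ at once. This is why perturbation conditions on the augmented basis, such as that of [5], cannot hold at a fixed SNR.

We now apply Theorem III.1 to the following procedure. It is the algorithm of [1] with the generalized MUSIC step split in two, in the spirit of the sequential updates of [5].

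* Step 1: Let $K$ consist of the $k-r$ indices of $L$ with the smallest $\zeta(j)$.
* Step 2: For $j\notin K$, compute $\eta(j)={\rm dist}^2(\mathbf a_j,R([Y\ A_K]))$. Add the $\lfloor r/2\rfloor$ indices with the smallest values to $K$.
* Step 3: Recompute $\eta$ with the new $K$, and add the $\lceil r/2\rceil$ indices with the smallest values.

Below, $U$ ranges over the sets with $U\supset S$ and $|U|=k+r$.

**Theorem III.2.** Let $0<\delta\le1$, $m\ge(1+\delta)(k+r)$ and $m\ge\delta k\log(en/k)$. Suppose that
$$\max_U\sigma^2_{\max}(A_U)\le\bar\kappa\min_U\sigma^2_{\min}(A_U)$$
for a constant $\bar\kappa$. There is $C=C(\alpha,\delta)$ such that, if ${\sf SNR}\ge C\bar\kappa^2$, then w.h.p. $t^\star\ge r-C\bar\kappa$, and Steps 1–3 return $S$ from every estimate with at most $r-C\bar\kappa$ errors.

*Proof.* See Appendix A. ∎

In particular, any estimator whose fraction of errors stays below a constant less than $\alpha$ leads to perfect recovery at finite SNR, as envisaged in [1].

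To obtain exact constants, we measure the conditioning by
$$\kappa(A)=\frac{\|A_S\|^2}{\min_U\min_{w\in U\setminus S}{\rm dist}^2(\mathbf a_w,R(A_{U\setminus\{w\}}))},$$
which is at most $\bar\kappa$. We call the system *oversampled* if $m/(k\log(en/k))\to\infty$.

**Theorem III.3.** Suppose that the system is oversampled and $\kappa(A)\le\kappa+o(1)$, where $\kappa>1$. Then the following hold w.h.p.

1. $t^\star\ge(\beta^\star-o(1))k$, where
$$\beta^\star=\min\Big\{\alpha,\ \Big(\frac{\alpha\kappa}{\kappa-1}-\frac\kappa{\sf SNR}\Big)_+\Big\}.\tag{5}$$
2. If ${\sf SNR}>\kappa(\kappa-1)/\alpha$, then
$$r-t^\star\le\max\Big\{1,\ \frac{2h(\alpha)}{\Lambda_\alpha(\kappa-1)}\Big\}.\tag{6}$$
If ${\sf SNR}\ge16\kappa^4/\alpha$, the right side is at most $\max\{1,2h(\alpha)\kappa/\alpha\}$.

*Proof.* Let $w\in L\setminus S$, and let $P$ project onto $R(A_{(S\cup L)\setminus\{w\}})^\perp$, which has dimension at least $m-2k$. Then $\zeta(w)\ge{\rm dist}^2(P\mathbf a_w,R(PN))$, and $R(PN)$ is a uniform $r$-dimensional subspace of $R(P)$. There are $e^{o(m)}$ pairs $(L,w)$. So (F2) gives
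$$\zeta(w)\ge(1-o(1))\|A_S\|^2/\kappa$$
for all wrong indices of all estimates with fewer than $r$ errors.

Since $m/k\to\infty$, we have $\|\bar N\|\to1$ and $\|A_S^*\bar N\|=o(\|A_S\|)$. The numerator in (3) is therefore $(1+o(1))\|A_S\|^2$. Hence, for any fixed $M>\kappa-1$, each correct index with $q_j(S\setminus L)>M$ precedes all wrong indices. An estimate with $t$ errors succeeds if at most $r-t$ of its correct indices violate this inequality.

If $0<\beta<\beta^\star$, then $\Lambda_\beta(M)>0$ for $M$ close to $\kappa-1$. Theorem III.1 bounds the number of violations by a constant, which proves part 1. For (6), take $t=r$ in Theorem III.1, and take $M$ so close to $\kappa-1$ that the integer part of $2h(\alpha)/\Lambda_\alpha(M)$ is unchanged. Finally,
$$\Lambda_\alpha(\kappa-1)\ge\alpha\log\frac\kappa{\kappa-1}-\int_0^\infty\min\Big\{\frac\alpha{s^2},\lambda\Big\}ds\ge\frac\alpha\kappa+\frac\alpha{2\kappa^2}-2\sqrt{\alpha\lambda},$$
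which is at least $\alpha/\kappa$ when ${\sf SNR}\ge16\kappa^4/\alpha$. ∎

By (6), the noiseless radius $r-1$ is retained at a sufficiently large finite SNR whenever $\alpha\log(\kappa/(\kappa-1))>h(\alpha)$.

## IV. Necessary Number of Correct Indices

In view of Theorem II.1, one might expect the loss in (6) to disappear at high SNR. It does not. The reason is the following converse to Theorem III.1, whose constant is independent of the SNR.

**Theorem IV.1.** There is $C_0=C_0(\alpha)$ with the following property. Let $M>0$, let $D\subset S$ be a fixed set of $d$ indices with $1\le d\le2h(\alpha)M/\alpha-C_0$, and let $t/k\to\alpha$. For every finite SNR, w.h.p. there is $J\subset S\setminus D$ with $|J|=t$ and $q_j(J)\le M$ for all $j\in D$.

*Proof.* See Appendix B. ∎

To turn this into a failure of the criterion, we use the exact law of $\zeta$ for Gaussian columns.

**Lemma IV.2.** Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries. Suppose that $J=S\setminus L$ is a function of $X$, and that $L\setminus S$ is a function of $A_{S^c}$. Given $X$ and $A_{S^c}$, for each $j\in L\cap S$,
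$$m(1+q_j(J))\,\zeta(j)\sim\chi^2_{m-k-r+1}.$$

*Proof.* Let $t=|J|$ and project out $A_{L\setminus S}$. This leaves $m-t$ independent Gaussian rows of $[A_S\ N]$. The statistic $\zeta(j)$ is the residual sum of squares of $\mathbf a_j$ on $r+k-t-1$ jointly Gaussian regressors. It is therefore a $\chi^2_{m-k-r+1}$ variable times a conditional variance.

After the known columns are subtracted, an entry $a$ of $\mathbf a_j$ is observed through $a\mathbf x^j$ plus independent Gaussian noise of covariance $(X^J)^*X^J/m+\sigma^2I$. Its conditional variance is $1/(m(1+q_j(J)))$. ∎

**Definition IV.1.** Let $\kappa>1$, $i\in S$ and $w\notin S$. A *Gaussian matrix with one coherent pair* is obtained from a matrix $A^0$ with i.i.d. $\mathcal N(0,1/m)$ entries by replacing $\mathbf a^0_w$ with $\sqrt{1-1/\kappa}\,\mathbf a^0_i+\mathbf a^0_w/\sqrt\kappa$.

**Theorem IV.3.** Let $A$ be such a matrix, with $m-k-r\to\infty$. There is $C_1=C_1(\alpha)$ such that, for every finite SNR, w.h.p. $t^\star\le(\beta^\star+o(1))k$ and
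$$r-t^\star\ge\frac{2h(\alpha)}\alpha\,\kappa-C_1 .\tag{7}$$

*Proof.* We use estimates that contain $i$ and $w$, have a fixed set of wrong indices, and miss a set $J$ determined by $X$. The variable $m\kappa\,\zeta(w)$ is then $\chi^2_{m-k-r+1}$. For a correct index $j\ne i$, the statistic is the same for $A$ and $A^0$. By Lemma IV.2,
$$\frac{\zeta(j)}{\zeta(w)}=(1+o(1))\frac{\kappa}{1+q_j(J)}\quad\text{in probability}.\tag{8}$$

Suppose that $\beta^\star<\beta<\alpha$, and fix $J$ of size $\lfloor\beta k\rfloor$. Given $X^J$, the variable $q_j(J)$ has mean $s_J(\lambda)$ and variance $O(1/k)$. So it tends to $s_\beta(\lambda)$, which is less than $\kappa-1$ by (5). By (8) and Markov's inequality, only $o(k)$ correct indices precede $w$, and the criterion fails. This proves the first claim, which is trivial when $\beta^\star=\alpha$.

For (7), put $M=\kappa-2$ and $d=\lfloor2h(\alpha)M/\alpha-C_0\rfloor$. If $d<3$, the claim holds for large $C_1$. Otherwise apply Theorem IV.1 with $i\in D$ and $t=r-d+2$. By (8), the $d-1$ indices of $D\setminus\{i\}$ come after $w$. At most $k-t-(d-1)=k-r-1$ correct indices precede $w$, so $r-t^\star\ge d-1$. ∎

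In an oversampled system, the singular values of all $A^0_U$ tend to one, so this matrix has $\kappa(A)\to\kappa$. It therefore attains Theorem III.3. We have $t^\star/k\to\beta^\star$ at every SNR, and for every finite ${\sf SNR}\ge16\kappa^4/\alpha$, w.h.p.
$$t^\star=r-\frac{2h(\alpha)}{\alpha}\,\kappa+O_\alpha(1).\tag{9}$$

Under the sampling assumptions of Theorem III.2, (F1) and a union bound show that the singular values of all $A^0_U$ lie between two positive constants. The modified matrix then has $\bar\kappa=O(\kappa)$. Hence the orders $\bar\kappa$ and $\bar\kappa^2$ in the radius bound of Theorem III.2 cannot be improved.

## V. Number of Measurements for Gaussian Sensing Matrices

The loss also occurs without a coherent pair. When $n/k$ is large, the wrong columns of an estimate can be chosen so that one of them is close to the span of the others.

**Theorem V.1.** Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries. Suppose that $n/k\to\infty$ and $m/(k\log(n/k))\to\mu\in(0,\infty)$.

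1. Let $0<\beta<\alpha$ and
$$\mu_\beta=\frac{2\beta}{\log(1+s_\beta(1/{\sf SNR}))}.$$
Then w.h.p. $t^\star\ge\lfloor\beta k\rfloor$ if $\mu>\mu_\beta$, and $t^\star<\lfloor\beta k\rfloor$ if $\mu<\mu_\beta$.
2. With $\kappa=e^{2\alpha/\mu}$, part 2 of Theorem III.3 and the bound (7) both hold. In particular, so does (9).

*Proof.* See Appendix C. ∎

Thus, for fixed $g>2h(\alpha)/\alpha$, the number of measurements at which $k-r+g$ correct indices become sufficient at some finite SNR is
$$m\sim\frac{2r\log(n/k)}{\log\big(\alpha g/(2h(\alpha))+O_\alpha(1)\big)} .$$
For $g=1$, the bound (7) shows that order $r\log(n/k)$ measurements are needed at every finite SNR, with a constant independent of the SNR. Without noise, $m=k+r$ is enough.

## VI. Numerical Evaluation

The table evaluates Theorem III.3 for $\alpha=1/2$. Its entries are values of the limiting formulas, not simulation results. An entry $g$ in the last two columns means that $k-r+g$ correct indices suffice for every estimate.

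| $\kappa$ | Threshold $\kappa(\kappa-1)/\alpha$ | $g$ at 40 dB | $g$ at very high SNR |
|---|---|---|---|
| 1.25 | −2.0 dB | 1 | 1 |
| 2 | 6.0 dB | 4 | 4 |
| 5 | 16.0 dB | 14 | 12 |
| 10 | 22.6 dB | 35 | 26 |

## VII. Conclusion

This paper treated subspace fitting as a decoder for support estimates and determined its radius at finite SNR. For oversampled matrices with conditioning $\kappa$, the worst-case radius falls short of $r$ by a positive fraction below ${\sf SNR}=\kappa(\kappa-1)/\alpha$, and by a bounded number above it. At high SNR this number is $2h(\alpha)\kappa/\alpha+O_\alpha(1)$. We also obtained perfect recovery at finite SNR from arbitrary data-dependent estimates.

Between ${\sf SNR}=\kappa(\kappa-1)/\alpha$ and $16\kappa^4/\alpha$, the loss is bounded by (6) and (7), but we have not determined it to additive accuracy. The converse results concern this criterion on its worst estimate. They do not limit other decoders, or say that a particular algorithm will produce such an estimate.

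## Appendix A: Proof of Theorem III.2

Constants in this appendix depend only on $\alpha$ and $\delta$. Let $\Gamma=\max_U\sigma_{\max}(A_U)$ and $\gamma=\min_U\sigma_{\min}(A_U)$. Since $\Gamma\ge1-o(1)$ and $r\le m/2$, w.h.p.
$$\|N\|\le2\Gamma\sqrt{k\lambda},\qquad\|[A_S\ \bar N]\|^2\le5\Gamma^2 .$$
Let $l=\lfloor\min\{\alpha,\delta\}k/4\rfloor$. By (F1) and a union bound, there is $c_1>0$ such that w.h.p.
$$\sigma_{|J|}(X^J)\ge c_1\sqrt k\quad\text{for all }J\subset S\text{ with }1\le|J|\le r-l.\tag{10}$$

*Wrong indices.* We claim that there is $c\in(0,1)$ such that w.h.p.
$${\rm dist}^2(\mathbf a_w,R([Y\ A_K]))\ge c\gamma^2\tag{11}$$
whenever $|K|<k$, $|S\setminus K|\le r$ and $w\notin S\cup K$.

Put $J=S\setminus K$ and $t=|J|$, and note that $|S\cup K\cup\{w\}|\le k+r$. Let $P_1$ project onto $R(A_{S\cup K})\cap R(A_K)^\perp$, and let $P_2$ project onto $R(A_{S\cup K})^\perp$. The left side of (11) equals
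$$\min_{\mathbf u}\big\{\|P_1\mathbf a_w-P_1Y\mathbf u\|^2+\|P_2\mathbf a_w-P_2N\mathbf u\|^2\big\}.\tag{12}$$

We have $P_1Y=P_1A_JX^J+P_1N$ and $\sigma_{\min}(P_1A_J)\ge\gamma$. By (10), for large $C$ the top $(t-l)_+$ singular values of $P_1Y$ are at least $\gamma c_1\sqrt k/2$. Let $E$ be the orthogonal complement of the corresponding right singular vectors.

The space $E$ is independent of $P_2N$. So $P_2NE$ is a uniform subspace of $R(P_2)$, of codimension at least
$$(m-k-t)-(r-t+l)\ge\delta m/4 .$$
There are at most $e^{2m/\delta}$ pairs $(K,w)$, and $\|P_2\mathbf a_w\|\ge\gamma$. By (F2), for a small constant $c_2\in(0,1)$, w.h.p. all pairs satisfy ${\rm dist}(P_2\mathbf a_w,P_2NE)\ge c_2\gamma$.

Write $\mathbf u=\mathbf u_1+\mathbf u_2$ with $\mathbf u_1\in E$ and $\mathbf u_2\perp E$. If $\|P_1Y\mathbf u_2\|>2\Gamma$, the first term of (12) is at least $\Gamma^2$. Otherwise $\|\mathbf u_2\|\le4\Gamma/(\gamma c_1\sqrt k)$, and for large $C$,
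$$\|N\mathbf u_2\|\le8\bar\kappa\sqrt\lambda\,\gamma/c_1\le c_2\gamma/2 .$$
The second term of (12) is then at least $c_2^2\gamma^2/4$. This proves (11).

*Step 1.* Let $M=5\bar\kappa/c$. By (3) and (11), a correct index with $q_j(S\setminus L)>M$ precedes all wrong ones. For large $C$ we have $\lambda\le\alpha/(12M^2)$. Integrating over $[M,2M]$ then gives $\Lambda_\alpha(M)\ge\alpha/(12M)$. By Theorem III.1 there are at most $24h(\alpha)M/\alpha\le C\bar\kappa$ exceptions, which proves the bound on $t^\star$.

*Steps 2 and 3.* For $K\subset S$ and $j\in J=S\setminus K$, the argument for (3) gives
$$\eta(j)\le5\Gamma^2\,\Theta_{jj},\qquad\Theta=k\lambda\big(X^J(X^J)^*+k\lambda I\big)^{-1}.$$
So $j$ precedes all wrong indices if $\Theta_{jj}<1/M$.

In Step 2 we have $|J|=r$. By (4), uniformly in $J$,
$${\rm tr}\,\Theta=k\lambda(s_\alpha(\lambda)+o(1))\le k(\sqrt{\alpha\lambda}+o(1))<r/(2M).$$
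Fewer than $r/2$ diagonal entries reach $1/M$, so Step 2 adds only correct indices. In Step 3 we have $|J|=\lceil r/2\rceil$, and (10) gives $\|\Theta\|\le\lambda/c_1^2<1/M$ for large $C$. Hence Step 3 adds exactly the remaining indices. ∎

## Appendix B: Proof of Theorem IV.1

We combine a second moment estimate with concentration, following an idea of Frieze [13]. The trial coefficients are centered at the least squares solution, so that two independent trials are uncorrelated. Related balancing and centering devices appear in [14], [15].

By choosing $C_0$ large, we may assume that $M$ is large in terms of $\alpha$. Define
$$\frac1\theta=M-\frac2{1-\alpha},\qquad\varepsilon^2=\frac{\alpha^2\theta}{1-\alpha},\qquad a^2=\alpha(1+\theta)\le1 .$$
After enlarging $D$, we may also assume $d=\lfloor2h(\alpha)/(\alpha\theta)\rfloor-1$. Then
$$h(\alpha)/\alpha\le d\theta\le2h(\alpha)/\alpha-\theta .\tag{13}$$
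These parameters stay fixed as $k\to\infty$. Put $p=k-d$.

**Lemma B.1.** Let $F\in\mathbb R^{p\times d}$ and $G\in\mathbb R^{p\times(r-d)}$ be independent standard Gaussian matrices, and let $\tau>0$. W.h.p. there is $H\in\mathbb R^{p\times d}$ such that

* $H$ has at most $(\alpha+\tau)p$ nonzero rows;
* each column of $H$ has squared norm at most $(\alpha+\varepsilon^2/\alpha+\tau)p$;
* $\|[F\ G]^*(H-\varepsilon F)\|_F\le\tau p$.

*Proof of Theorem IV.1.* Let $Z=X^{S\setminus D}$ and $Q=Z(Z^*Z)^{-1}(X^D)^*$, so that $Z^*Q=(X^D)^*$. Since ${\rm tr}(Z^*Z)^{-1}\to\alpha/(1-\alpha)$ and $\|(Z^*Z)^{-1}\|=O(1/k)$, we have $Q^*Q\to\frac\alpha{1-\alpha}I$ in probability.

The pair $(Q(Q^*Q)^{-1/2},R(Z))$ consists of an orthonormal $d$-frame and an $r$-dimensional subspace containing it. Its law is orthogonally invariant, and only one law on such pairs has this property. We may therefore couple it to equal $(F(F^*F)^{-1/2},R([F\ G]))$. Then, in probability,
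$$\big\|Q-\varepsilon F/\sqrt{\alpha\theta p}\,\big\|_F\to0 .$$
W.h.p. $\|Z\|/\sigma_{\min}([F\ G])=O(1)$. As the two ranges agree, $\|Z^*V\|_F\le O(1)\|[F\ G]^*V\|_F$ for every $V$.

Take $H$ from Lemma B.1 and let $H_1=H/\sqrt{\alpha\theta p}$. Its columns have squared norm at most $1/\theta+1/(1-\alpha)+O(\tau)$, and
$$\|Z^*H_1-(X^D)^*\|_F=O(\tau\sqrt k).$$
The implied constants do not depend on $\tau$ or $k$.

Let $J$ index the $t$ largest rows of $H_1$, and set the other rows to zero. This removes at most $2\tau p$ nonzero rows, of total squared norm $O(\tau)$. The residual thus becomes at most $O(\sqrt{\tau k})$. By (2), for each $j\in D$,
$$q_j(J)\le\frac1\theta+\frac1{1-\alpha}+O(\tau)+O(\tau/\lambda).$$
This is at most $M$ for small $\tau$. ∎

The proof of Lemma B.1 rests on an information inequality. Let $\nu$ be the law of independent variables $(\mathbf f,b,\boldsymbol\xi)$, where $\mathbf f,\boldsymbol\xi\sim\mathcal N(0,I_d)$ and $b\sim{\rm Bernoulli}(\alpha)$. Put
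$$\mathbf v=b(\boldsymbol\xi+\varepsilon\mathbf f/\alpha)-\varepsilon\mathbf f,\qquad\text{so that}\qquad{\sf E}\,\mathbf v\mathbf v^*=a^2I,\quad{\sf E}\,\mathbf v\mathbf f^*=0 .\tag{14}$$

Let $\Pi$ be the set of laws of $(\mathbf f,b,\boldsymbol\xi,b',\boldsymbol\xi')$ under which both $(\mathbf f,b,\boldsymbol\xi)$ and $\Omega=(\mathbf f,b',\boldsymbol\xi')$ have law $\nu$. Let $\nu_2\in\Pi$ be the product law. Define $\mathbf v'$ from $\Omega$ as in (14), and set
$$\rho=a^{-2}\,{\sf E}\,\mathbf v\mathbf v'^*,\qquad\Phi(\rho)=-\tfrac12\log\det(I-\rho\rho^*).$$
The function $\Phi$ is convex on the operator norm unit ball, since it equals $-\frac12\log\det\begin{pmatrix}I&\rho\\\rho^*&I\end{pmatrix}$. We write ${\sf D}$ for relative entropy and ${\sf I}$ for mutual information.

**Lemma B.2.** If $\theta$ is small enough in terms of $\alpha$, then ${\sf D}(\pi\|\nu_2)\ge\alpha\Phi(\rho)$ for every $\pi\in\Pi$.

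*Proof.* We may assume that ${\sf D}={\sf D}(\pi\|\nu_2)$ is finite. It equals ${\sf I}(b,\boldsymbol\xi;\Omega)$. Let ${\sf I}_0={\sf I}(b;\Omega)$. Given $b=1$, the vector $\boldsymbol\xi$ is standard Gaussian. The chain rule and the Gaussian maximum entropy bound therefore give, for any function $\boldsymbol\phi$ of $\Omega$,
$${\sf D}\ge{\sf I}_0-\frac\alpha2\log\det{\sf E}\big[(\boldsymbol\xi-\boldsymbol\phi)(\boldsymbol\xi-\boldsymbol\phi)^*\mid b=1\big].\tag{15}$$
Let $\psi={\sf P}\{b=0,b'=1\}=\frac12{\sf P}\{b\ne b'\}$. Fix $0<\psi_0\le\min\{1/4,(1-\alpha)/2\}$ with $h(2\psi_0)\le\alpha^2h(\alpha)/128$.

**(Case 1: $\psi\le\psi_0$.)** Put
$$\mathbf e=(\mathbf v-\rho\mathbf v')/a,\qquad\Sigma={\sf E}\,\mathbf e\mathbf e^*=I-\rho\rho^*,\qquad\Sigma_0={\sf E}(1-b)\mathbf e\mathbf e^* .$$
Choose $\boldsymbol\phi=\rho\mathbf v'-\varepsilon(1/\alpha-1)\mathbf f$. The matrix in (15) is then $(1+\theta)(\Sigma-\Sigma_0)$. Since $\Sigma\preceq I$, we have $\log\det(\Sigma-\Sigma_0)\le\log\det\Sigma-{\rm tr}\,\Sigma_0$. Fano's inequality gives ${\sf I}_0\ge h(\alpha)-h(2\psi)$. Using (13), we obtain
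$${\sf D}-\alpha\Phi(\rho)\ge\frac\alpha2(\theta+{\rm tr}\,\Sigma_0)-h(2\psi).\tag{16}$$

Suppose that $\|B\|\le2$ and $\|B\|_F\ge\sqrt d/2$. For large $d$, Gaussian concentration gives ${\sf P}\{\|B\boldsymbol\xi+\mathbf y\|\le\sqrt d/4\}\le e^{-cd}$ for every fixed $\mathbf y$, with $c$ absolute. At least one of $I-\rho$ and $\rho$ is such a matrix.

If $I-\rho$ is, we use the event $b=b'=0$. It has probability at least $(1-\alpha)/2$, and on it $a\mathbf e=-\varepsilon(I-\rho)\mathbf f$. Hence
$${\rm tr}\,\Sigma_0\ge\frac{1-\alpha}4\cdot\frac{\varepsilon^2d}{16}\ge\frac{\alpha h(\alpha)}{64},$$
and (16) is nonnegative by the choice of $\psi_0$.

If $\rho$ is, we use the event $b=0$, $b'=1$. There $a\mathbf e$ is $-\rho\boldsymbol\xi'$ plus a function of $\mathbf f$, and $\boldsymbol\xi'$ is independent of $\mathbf f$. Hence ${\rm tr}\,\Sigma_0\ge(\psi-e^{-cd})d/16$. Recall that $d$ is large. If $\psi\le d^{-2}$, then $h(2\psi)\le\alpha\theta/2$ by (13). If $\psi>d^{-2}$, then
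$$h(2\psi)\le2\psi\log(ed^2)\le\alpha\psi d/64\le\tfrac\alpha2{\rm tr}\,\Sigma_0 .$$
Again (16) is nonnegative.

**(Case 2: $\psi>\psi_0$.)** Let $\mathbf z=\mathbf v'/a$, so that ${\sf E}\,\mathbf z\mathbf z^*=I$. Given $b'=1$, this vector is Gaussian with covariance at least $I$. For a unit vector $\mathbf y$, it follows that ${\sf P}\{b'=1,|\mathbf y^*\mathbf z|\le\psi_0/2\}\le\psi_0/2$, and so ${\sf E}(1-b)(\mathbf y^*\mathbf z)^2\ge\psi_0^3/8$. Thus
$${\sf E}\,b\,\mathbf z\mathbf z^*\preceq\omega^2I,\qquad\omega^2=1-\psi_0^3/8 .$$

Put $\rho_1={\sf E}[b\,\boldsymbol\xi\mathbf z^*]/(\omega\sqrt\alpha)$ and $\boldsymbol\phi=\sqrt\alpha\,\rho_1\mathbf z/\omega$. The matrix in (15) is at most $I-\rho_1\rho_1^*$, so
$${\sf D}\ge{\sf I}_0+\alpha\Phi(\rho_1).\tag{17}$$
By (14),
$$\sqrt{1+\theta}\,\rho=\omega\rho_1+\Delta,\qquad\Delta=\varepsilon\alpha^{-3/2}\,{\sf E}(b-\alpha)\mathbf f\mathbf z^* .$$

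Pinsker's inequality gives ${\sf E}({\sf E}[b\mid\Omega]-\alpha)^2\le{\sf I}_0/2$. For $\|B\|_F=1$, a direct computation gives
$${\sf E}(\mathbf f^*B\mathbf z)^2=\frac{1+\theta\,{\sf E}(\mathbf f^*B\mathbf f)^2}{1+\theta}\le1+\theta(d+2),$$
which is bounded in terms of $\alpha$ by (13). By the Cauchy–Schwarz inequality, $\|\Delta\|_F^2\le C(\alpha)\,\theta\,{\sf I}_0$.

We have ${\sf I}_0\le\log2$, and $\Phi(B)\le\|B\|_F^2$ whenever $\|B\|\le1/2$. For small $\theta$, convexity therefore yields
$$\Phi(\rho)\le\omega\Phi(\rho_1)+(1-\omega)\Phi\Big(\frac\Delta{1-\omega}\Big)\le\Phi(\rho_1)+\frac{\|\Delta\|_F^2}{1-\omega}\le\Phi(\rho_1)+{\sf I}_0 .$$
Together with (17), this proves the lemma. ∎

*Proof of Lemma B.1.* Attach independent variables $(b_i,\boldsymbol\xi_i)$ to the rows $\mathbf f_i$ of $F$, so that the triples have law $\nu$. Let $V$ have the rows (14), and put $H=V+\varepsilon F$.

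Call the configuration *typical* if its empirical law is within quadratic Wasserstein distance $\delta_p$ of $\nu$. Here $\delta_p\to0$ slowly enough that this holds w.h.p. Uniformly over typical configurations, $V^*V/p\to a^2I$ and $F^*V/p\to0$, and $H$ has the first two required properties for large $p$.

Choose $u>0$ with $ud\log(1+1/u)<\tau^2/4$, and define
$$\mathcal Z(F,G)={\sf E}_{b,\boldsymbol\xi}\Big[\mathbf 1_{\rm typ}\exp\Big(-\frac{\|G^*V\|_F^2}{2up}\Big)\Big].$$
Integrating the exponential over $G$ gives $\det(I+V^*V/(up))^{-(r-d)/2}$. Applying this formula to $V$ and to $[V\ V']$, we find
$${\sf E}\mathcal Z=(1+a^2/u)^{-rd/2}e^{o(p)},\qquad\frac{{\sf E}\mathcal Z^2}{({\sf E}\mathcal Z)^2}=e^{o(p)}\,{\sf E}\big[\mathbf 1_{\rm typ}\mathbf 1'_{\rm typ}\,e^{p\alpha\Phi(c_u\rho(\pi_p))}\big].\tag{18}$$
Here $c_u=a^2/(a^2+u)<1$, and $\pi_p$ is the empirical law of $p$ independent samples from $\nu_2$.

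Let $\mathcal K$ consist of $\Pi$ and all doubly typical empirical laws with $p\ge p_0$. A sequence in $\mathcal K$ either has a subsequence with fixed $p$ and bounded atoms, or has both marginals tending to $\nu$. In the latter case it is tight with uniformly integrable second moments, and its limit points lie in $\Pi$. So $\mathcal K$ is compact in the Wasserstein metric. It is therefore weakly closed, and $\rho$ is weakly continuous on it.

For large $p_0$, the function equal to $\alpha\Phi(c_u\rho)$ on $\mathcal K$ and to zero elsewhere is thus bounded and upper semicontinuous. It is at most ${\sf D}(\cdot\|\nu_2)$ everywhere. This follows from Lemma B.2 on $\Pi$, and from the fact that empirical laws have infinite relative entropy.

Sanov's theorem and Varadhan's upper bound [16, Theorem 6.2.10 and Lemma 4.3.6] state that
$$\limsup_p\frac1p\log{\sf E}\,e^{p\varphi(\pi_p)}\le\sup_\pi\{\varphi(\pi)-{\sf D}(\pi\|\nu_2)\}$$
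for bounded upper semicontinuous $\varphi$. Hence the ratio in (18) is $e^{o(p)}$. By the Paley–Zygmund inequality, the set $\mathcal A=\{\mathcal Z\ge{\sf E}\mathcal Z/2\}$ has Gaussian measure $e^{-o(p)}$.

By Gaussian concentration, w.h.p. $(F,G)$ is within Frobenius distance $o(\sqrt p)$ of some $(\tilde F,\tilde G)\in\mathcal A$. By the value of ${\sf E}\mathcal Z$, this point admits a typical configuration with
$$\|\tilde G^*V\|_F^2\le up^2\big(d\log(1+1/u)+o(1)\big)\le\tau^2p^2/4,\qquad\|\tilde F^*V\|_F=o(p).$$
Take $H=V+\varepsilon\tilde F$. Both $\|V\|$ and $\|[F\ G]\|$ are $O(\sqrt p)$. Hence $\|[F\ G]^*(H-\varepsilon F)\|_F\le\tau p/2+o(p)$, as required. ∎

## Appendix C: Proof of Theorem V.1

Let $t/k\to\beta\in(0,\alpha]$ and put $\kappa_\beta=e^{2\beta/\mu}$. Note that $m/k\to\infty$ and $\log n=o(m)$. Hence $\|[A_S\ \bar N]\|\to1$, and all column norms tend to one uniformly.

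*Sufficiency.* Let $W=L\setminus S$ have at most $t$ elements, and let $w\in W$. Then
$$\zeta(w)\ge{\rm dist}^2\big(\mathbf a_w,R([N\ \ A_S\ \ A_{W\setminus\{w\}}])\big).$$
This subspace has dimension at most $3k=o(m)$ and is independent of $\mathbf a_w$. There are at most $\exp((\beta/\mu+o(1))m)$ pairs $(W,w)$. By (F2), all of them satisfy $\zeta(w)\ge1/\kappa_\beta-o(1)$ w.h.p.

The proof of Theorem III.3 now applies with $\kappa_\beta$ in place of $\kappa$. The condition $\Lambda_\beta(\kappa_\beta-1)>0$ is equivalent to $1+s_\beta(\lambda)>\kappa_\beta$, that is, to $\mu>\mu_\beta$. This proves sufficiency in part 1. Taking $t=r$ gives (6).

*Necessity.* We choose the wrong columns by successive approximation, as in [17]. Fix $w\notin S$, and form $t-1$ disjoint groups of $\ell=\lfloor(n-k-1)/k\rfloor$ other columns outside $S$. Start with the residual $\mathbf a_w$. From each group in turn, choose the column whose squared cosine with the residual is largest, and project the residual orthogonally to that column.

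By rotation invariance, the successive maxima are i.i.d. Each is the largest of $\ell$ independent variables of the form $g^2/(g^2+\chi^2_{m-1})$, with $g$ standard normal. Considering the one with the largest $g^2$ shows that each maximum is at least $(2-o(1))\log\ell/m$ with probability $1-o(1)$. By Markov's inequality, this holds w.h.p. for all but $o(k)$ groups.

Let $W$ consist of $w$ and the chosen columns. It depends only on $A_{S^c}$, and every estimate containing it satisfies
$$\zeta(w)\le\exp\big(-(2-o(1))\,t\log\ell/m\big)=1/\kappa_\beta+o(1).$$
By Lemma IV.2, (8) holds with "$\ge$" in place of equality and $\kappa_\beta$ in place of $\kappa$. The first argument in the proof of Theorem IV.3 then gives failure when $1+s_\beta(\lambda)<\kappa_\beta$, which completes part 1. The second argument, with $\beta=\alpha$, gives (7). ∎
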